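\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\dg}{\dagger}

\begin{document}

\title{Entangled random pure states with a nonlocal time reversal:\\ bulk universality for equal bipartitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Schmidt eigenvalues of a random pure state on $\mathbb C^N\otimes\mathbb C^N$ that is invariant under an arbitrary time reversal $\Theta$. We prove that their local bulk statistics, averaged over a window of at least $N^\varepsilon$ levels, are unitary $(\beta=2)$ as soon as an explicit measure of the nonlocality of $\Theta$ exceeds $N^{-1+\varepsilon}$. The exponent $-1$ is optimal. This follows from a general theorem. A centred Gaussian Hermitian $n\times n$ matrix with $\E H^2=1$, covariance of norm $O(1/n)$ and no approximate linear or antilinear symmetry has energy-averaged GUE statistics in the bulk, away from zero energy. The correlations need not decay, and the covariance may be degenerate.
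\end{abstract}

\section{Introduction}

Random pure states are the usual benchmark for the entanglement of chaotic eigenstates \cite{Page}, and level repulsion in the entanglement spectrum is widely used as a sign of complexity \cite{CHM}. For \emph{energy} levels, any antiunitary symmetry that squares to one leads to the orthogonal class $\beta=1$ \cite{Dyson,RB}. With this motivation Vivo \cite{Vivo} studied random states with real coefficients, and computed their density of Schmidt eigenvalues exactly.

An antiunitary symmetry makes the state real in some basis, but this need not be a product basis. The goal of this paper is to find the Dyson index of the \emph{entanglement} spectrum when it is not.

We identify a vector $\psi\in\mathbb C^N\otimes\mathbb C^N$ with its $N\times N$ coefficient matrix $X$. The Schmidt eigenvalues $p_1,\dots,p_N$ are the eigenvalues of $XX^\dg/\Tr XX^\dg$. We need three definitions.
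\begin{itemize}
\item \textbf{Time reversal:} an antiunitary map with $\Theta^2=1$. Equivalently $\Theta\psi=S\bar\psi$, with $S$ a symmetric unitary matrix of size $N^2$.
\item \textbf{Random state:} a uniform unit vector in the real $N^2$-dimensional space $\{\psi:\Theta\psi=\psi\}$. Each eigenvector of a GOE Hamiltonian on this space has this law.
\item \textbf{Nonlocality:} let $P$ exchange the two subsystems, let $\|\cdot\|_2$ be the Hilbert--Schmidt norm, and put
\[
s(S)=\max_{A,B\ne0}\frac{|\Tr S^\dg(A\otimes B)|}{N\|A\|_2\|B\|_2},\qquad
\Delta(\Theta)=1-\max\{s(S),s(SP)\}.
\]
Thus $s(S)\in[1/N,1]$ is the largest normalized operator Schmidt coefficient of $S$.
\end{itemize}

When $\Delta=0$, a local change of basis makes $X$ real, quaternion real or Hermitian (Section \ref{schmidt}). These give respectively $\beta=1$, $\beta=4$, and a superposition of two $\beta=2$ spectra. Our result is that all three classes are fragile. We write $\mathrm{Sine}_1$ and $\mathrm{Sine}_2$ for the unit-density bulk limits of the GOE and GUE, and
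\[
\varrho(x)=\frac1{2\pi}\sqrt{\frac{4-x}{x}},\qquad \rho(E)=\frac1{2\pi}\sqrt{4-E^2}.
\]

\begin{theorem}\label{t1}
Fix $\varepsilon\in(0,1)$. Let $J_N$ be intervals of length at least $N^{-1+\varepsilon}$ in a fixed compact subset of $(0,4)$. Let $x$ be uniform in $J_N$ and independent of the state, and consider the point process $\{N\varrho(x)(Np_i-x)\}_{i\le N}$.
\begin{itemize}
\item[(a)] For every sequence of time reversals with $\Delta(\Theta_N)\ge N^{-1+\varepsilon}$, it converges in law to $\mathrm{Sine}_2$.
\item[(b)] There are time reversals with $\Delta(\Theta_N)\sim2N^{-1-\varepsilon}$ for which it converges in law to $\mathrm{Sine}_1$.
\end{itemize}
\end{theorem}

For example, complex conjugation followed by one controlled-$Z$ gate across the cut has $\Delta=1-2^{-1/2}$, and so gives $\beta=2$. As a second example, take $q$ qubits on each side, and follow conjugation by a reflection that exchanges $j$ pairs across the cut. Then $s(S)=2^{-j}$ and $s(SP)=2^{j-q}$, so $\beta=2$ whenever $0<j<q$. In both examples the energy levels of the GOE Hamiltonian have $\beta=1$.

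For a general $\Theta$, all the entries of $X$ may be correlated, and half of its real directions do not fluctuate. We therefore prove a universality theorem that allows both features. Let $H$ be a Hermitian $n\times n$ matrix with centred, jointly Gaussian entries such that, for a constant $L$ and all matrices $B$,
\begin{equation}\label{hyp}
\E H^2=1,\qquad \E|\Tr HB|^2\le\frac Ln\|B\|_2^2 .
\end{equation}
The following two conditions exclude approximate linear and antilinear symmetries:
\begin{align}
\E\|HA-AH\|_2^2&\ge n^{-1+\varepsilon}\|A\|_2^2\quad\text{for all deterministic traceless }A,\label{gapD}\\
\E\|HA-A\bar H\|_2^2&\ge n^{-1+\varepsilon}\|A\|_2^2\quad\text{for all deterministic }A.\label{gapC}
\end{align}

\begin{theorem}\label{t2}
Fix $L$, $\varepsilon\in(0,1)$ and a compact set $\cI\subset(-2,2)\setminus\{0\}$. Let $H=H_n$ satisfy \eqref{hyp} and \eqref{gapD}, and let $\lambda_i$ be its eigenvalues. Let $E$ be independent of $H$ and uniform in an interval $I_n\subset\cI$ of length at least $n^{-1+\varepsilon}$. Then $\{n\rho(E)(\lambda_i-E)\}_{i\le n}$ converges to $\mathrm{Sine}_2$ if \eqref{gapC} holds, and to $\mathrm{Sine}_1$ if $H$ is real. The convergence holds in law, and vaguely for all correlation functions.
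\end{theorem}

The closest earlier results known to us are the following.
\begin{itemize}
\item For real, complex and quaternion coefficients, the Schmidt eigenvalues form exactly solvable fixed-trace Wishart--Laguerre ensembles \cite{ZS,Vivo,KP}. Yagi, Mochizuki and Gong \cite{YMG} obtained a threefold way for symmetries that factorize over the cut.
\item Pandey and Mehta \cite{PM} solved the GOE--GUE crossover for independent entries. It occurs when the relative variance of the imaginary part is of order $1/n$, which is the scale in \eqref{gapC}.
\item Bulk universality for correlated entries was proved in \cite{AEK,Che,EKS}. These works allow non-Gaussian entries and general densities, which we do not. They require decay or summability conditions on the correlations and a nondegenerate covariance. Neither is available here.
\item The intrinsic freeness theory of \cite{BBH} allows arbitrary Gaussian covariances, but describes the spectrum on scales far above the level spacing.
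\end{itemize}

Our proof follows resolvents along the characteristics of a matrix Brownian motion. This method was used in \cite{SW} for one resolvent and in \cite{CEH,YY} for products. From \cite{XYYY} we take the idea that small eigenvector overlaps allow one to add a Gaussian component slightly larger than $1/n$, after which \cite{LSY} applies. There are two new steps. We estimate the self-energy in operator norm, so that correlations are never summed entry by entry. We then show that the covariance tensor of $H$, written in a basis of nearby eigenvectors of $H$ itself, is close to that of the GUE or GOE.

Sections \ref{density} and \ref{two} contain the estimates for one and two resolvents. Section \ref{cov} treats the covariance tensor. Theorem \ref{t2} is proved in Section \ref{corr} and Theorem \ref{t1} in Section \ref{schmidt}. Section \ref{concl} lists what remains open.

\section{Local density of eigenvalues}\label{density}

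In this section and the next we assume only \eqref{hyp}. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\langle B\rangle=\Tr B/n$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. All estimates are uniform over the ensembles that satisfy the stated assumptions.

Write $H=\sum_\mu g_\mu F_\mu$, with independent standard real Gaussians $g_\mu$ and deterministic Hermitian $F_\mu$. Then \eqref{hyp} and duality give
\begin{equation}\label{F}
\sum_\mu F_\mu^2=1,\qquad \sum_\mu|\Tr F_\mu B|^2\le\frac Ln\|B\|_2^2,\qquad
\Big\|\sum_\mu c_\mu F_\mu\Big\|_2^2\le\frac Ln\sum_\mu|c_\mu|^2 .
\end{equation}
The same holds for the $F_\mu^T$. Define the diffuson and cooperon maps
\[
\cD[B]=\sum_\mu F_\mu BF_\mu,\qquad \cC[B]=\sum_\mu F_\mu BF_\mu^T .
\]
We let $\cL$ stand for either map, and put $B^\sharp=B$ if $\cL=\cD$ and $B^\sharp=B^T$ if $\cL=\cC$. Both maps are self-adjoint for the Hilbert--Schmidt product, and
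\begin{equation}\label{dir}
\E\|HA\mp AH^\sharp\|_2^2=2\|A\|_2^2\mp2\Tr A^\dg\cL[A].
\end{equation}
Their eigenvalues therefore lie in $[-1,1]$. Also $\cD[1]=1$ and $\langle\cD[B]\rangle=\langle B\rangle$.

We first collect four inequalities. Applying Cauchy--Schwarz and \eqref{F} to rank-one matrices gives
\begin{equation}\label{flat}
\|\cL[B]\|\le L\|B\|_1/n .
\end{equation}
For normal $G,G'$, factor $\cL[GBG'^\sharp]$ as the row $(F_\mu G)_\mu$, times a block diagonal of copies of $B$, times the column $(G'^\sharp F_\mu^\sharp)_\mu$. This gives
\begin{equation}\label{schwarz}
\|\cL[GBG'^\sharp]\|\le\|B\|\,\|\cD[GG^\dg]\|^{1/2}\,\|\cD[G'G'^\dg]\|^{1/2}.
\end{equation}
Next, if $Y_\mu=\cL[UF_\mu V]$ or $Y_\mu=\cL[UF_\mu^TV]$, then
\begin{equation}\label{var}
\Big\|\sum_\mu Y_\mu Y_\mu^\dg\Big\|\le\frac{L^3}{n^3}\|U\|_2^2\|V\|^2,\qquad
\Big\|\sum_\mu Y_\mu^\dg Y_\mu\Big\|\le\frac{L^3}{n^3}\|U\|^2\|V\|_2^2 .
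\end{equation}
To see this, fix a unit vector $x$ and put $B_j=\sum_\nu F_\nu^\sharp e_jx^\dg F_\nu$. Then $x^\dg Y_\mu e_j$ is the trace of $VB_jU$ against $F_\mu$ or $F_\mu^T$. Hence $\sum_\mu\|Y_\mu^\dg x\|^2\le(L/n)\|V\|^2\sum_j\|B_jU\|_2^2$, and by \eqref{F}
\[
\sum_j\|B_jU\|_2^2=\sum_k\Big\|\sum_\nu(x^\dg F_\nu Ue_k)F_\nu^\sharp\Big\|_2^2\le\frac{L^2}{n^2}\|U\|_2^2 .
\]
The same computation for $Y_\mu^\dg$ gives the second bound.

Finally, let $M_t=\sum_\mu\int_0^tY_\mu\,db_\mu$, with independent Brownian motions $b_\mu$ and adapted matrices $Y_\mu$. If $\sum Y_\mu Y_\mu^\dg$ and $\sum Y_\mu^\dg Y_\mu$ are bounded by a deterministic function $v(t)$, then
\begin{equation}\label{mart}
\mathbb P\Big(\sup_{t'\le t}\|M_{t'}\|\ge y\Big)\le2n\exp\Big(-\frac{y^2}{2\int_0^tv}\Big).
\end{equation}
This is a continuous form of the matrix Freedman inequality \cite{Tropp}. For the Hermitian dilation $\tilde M$ of $M$, It\^o's formula and the inequality $\Tr(Ye^{aB}Ye^{(1-a)B})\le\Tr(Y^2e^B)$, valid for Hermitian $Y,B$ and $0\le a\le1$, show that $e^{-\theta^2\int_0^tv/2}\Tr e^{\theta\tilde M_t}$ is a supermartingale. The maximal inequality then gives \eqref{mart}.

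We now introduce the flow. Let $m=m(z)$ be the Stieltjes transform of $\rho$, so that $m=-1/(z+m)$. Fix $c_0>0$ with $\cI\subset(-2+2c_0,2-2c_0)$, and for small $\delta>0$ let
\[
\mathbb D_\delta=\{z:|\re z|\le2-c_0,\ n^{-1+2\delta}\le|\im z|\le1\}.
\]
On this set $|\im m|\ge c$. For $0\le t\le1$ put
\[
H_t=\sum_\mu b_\mu(t)F_\mu,\qquad z_t=z+(1-t)m,\qquad \eta_t=|\im z_t|,\qquad G_t(z)=(H_t-z_t)^{-1}.
\]
Then $G_0=m$, and $G_1(z)=G(z)$ is the resolvent of $H=H_1$. By It\^o's formula,
\begin{equation}\label{flow}
dG_t=-G_t\,dH_t\,G_t+G_tR_tG_t\,dt,\qquad R_t=\cD[G_t]-m .
\end{equation}

\begin{lemma}\label{l1}
For $z\in\mathbb D_\delta$, w.o.p.\ $\|R_t\|\le n^\delta/(n\eta_t)$ for all $t\le1$. For each deterministic unit vector $x$, w.o.p.\ $|\im x^\dg G(z)x|\le n^\delta$.
\end{lemma}

\begin{proof}
We may take $\im z>0$. Stop the process when $\|R_t\|$ first reaches $n^\delta/(n\eta_t)$. Until then, the identity $G_tG_t^\dg=\im G_t/\eta_t$ gives
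\begin{equation}\label{alpha}
\|G_t\|_2^2\le\frac{Cn}{\eta_t},\qquad
\|\cD[G_tG_t^\dg]\|\le\alpha_t:=\frac{|\im m|}{\eta_t}+\frac{n^\delta}{n\eta_t^2}.
\end{equation}
Since $\dot\eta_t=-|\im m|$, we have
\begin{equation}\label{prop}
\exp\int_{t'}^t\alpha\le C\eta_{t'}/\eta_t .
\end{equation}
By \eqref{var}, the martingale part of $R_t$ admits $v(t)=C/(n^2\eta_t^3)$. Apply \eqref{mart} at $t=1$ and at the $O(\log n)$ times when $\eta_t$ is halved. It follows that w.o.p.\ this part has norm at most $n^{\delta/2}/(n\eta_t)$ throughout. By \eqref{schwarz}, the drift $\cD[G_tR_tG_t]$ has norm at most $\alpha_t\|R_t\|$. Gronwall's inequality and \eqref{prop} give
\[
\|R_t\|\le\frac{n^{\delta/2}}{n\eta_t}+C\int_0^t\alpha_{t'}\,\frac{n^{\delta/2}}{n\eta_{t'}}\,\frac{\eta_{t'}}{\eta_t}\,dt'\le\frac{Cn^{\delta/2}\log n}{n\eta_t}.
\]
So w.o.p.\ the process is never stopped.

The stopped process $y_t=\im x^\dg G_tx$ has drift at most $n^\delta y_t/(n\eta_t^2)$. Its quadratic variation grows at rate at most $Ly_t^2/(n\eta_t^2)$. Both coefficients have integral $o(1)$, so every moment of $y_t$ stays bounded. Markov's inequality gives the second claim.
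\end{proof}

Taking $t=1$ and a fine grid, we obtain that w.o.p., for all $z\in\mathbb D_\delta$,
\begin{equation}\label{local}
|\langle G(z)\rangle-m|\le\|\cD[G(z)]-m\|\le\frac{2n^\delta}{n|\im z|}.
\end{equation}
In particular, on the same event,
\begin{equation}\label{count}
\#\{i:|\lambda_i-E|\le y\}\le Cny\qquad\text{for }|E|\le2-c_0,\ y\ge n^{-1+2\delta}.
\end{equation}

\section{Products of two resolvents}\label{two}

Let $z,z'\in\mathbb D_\delta$ satisfy $|\im z|,|\im z'|\ge\eta\ge n^{-1+2\delta}$, and put $\ell_t=\eta+1-t$. Primed quantities refer to $z'$. Since $\eta_t$ is comparable to $|\im z|+1-t$, we have
\begin{equation}\label{ell}
\eta_t\ge c\ell_t,\qquad \eta_{t'}/\eta_t\le C\ell_{t'}/\ell_t\quad(t'\le t),
\end{equation}
and likewise for $\eta_t'$.

\begin{lemma}\label{l2}
Let $A$ be deterministic with $\cL[A]=sA$, and put $\xi_t=mm'/(1-tsmm')$. Then w.o.p., for all $t\le1$,
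\[
\big\|\cL[G_tAG_t'^\sharp]-s\xi_tA\big\|\le\frac{n^{2\delta}}{n\ell_t^2}\|A\| .
\]
\end{lemma}

\begin{proof}
Let $\|A\|=1$, call the difference $U_t$, and stop when the first bound of Lemma \ref{l1} fails for $z$ or $z'$. We have $U_0=0$ and $\dot\xi=s\xi^2$. By \eqref{flow}, the drift of $U$ is
\[
\cL[GUG'^\sharp]+s\xi U+\cL\big[G\,(RGA+AG'^\sharp R'^\sharp)\,G'^\sharp\big].
\]
By \eqref{schwarz}, the last term has norm at most $Cn^\delta/(n\ell_t^3)$. The martingale coefficients are $-\cL[GF_\mu GAG'^\sharp+GAG'^\sharp F_\mu^\sharp G'^\sharp]$, and by \eqref{var} they admit $v(t)=C/(n^2\ell_t^5)$. So w.o.p.\ these two contributions to $U_t$ together have norm at most $Cn^\delta/(n\ell_t^2)$.

The first term of the drift has norm at most $(\alpha_t\alpha_t')^{1/2}\|U\|$. The equation for $m$ gives $|m|^{-2}-t=\eta_t/|\im m|$. Therefore
\[
|\xi_t|\le\frac{|mm'|}{1-t|mm'|}\le\big[(|m|^{-2}-t)(|m'|^{-2}-t)\big]^{-1/2}\le(\alpha_t\alpha'_t)^{1/2}.
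\]
The total growth rate is thus at most $\alpha_t+\alpha_t'$. By \eqref{prop} and \eqref{ell}, the corresponding propagator is at most $C(\ell_{t'}/\ell_t)^2$. Gronwall's inequality gives $\|U_t\|\le Cn^\delta\log n/(n\ell_t^2)$.
\end{proof}

\section{Covariance tensor in the eigenbasis}\label{cov}

We now assume the hypotheses of Theorem \ref{t2}. The covariance tensor is $\kappa_{abcd}=n\E H_{ab}H_{cd}$. Let $H^G$ be a GUE matrix if \eqref{gapC} holds and a GOE matrix if $H$ is real, normalized by $\E(H^G)^2=1$. Its tensor $\kappa^G$ is respectively
\[
\delta_{ad}\delta_{bc}\qquad\text{or}\qquad\tfrac n{n+1}(\delta_{ad}\delta_{bc}+\delta_{ac}\delta_{bd}).
\]
Put $\kappa^\circ=\kappa-\kappa^G$. If $u_i$ are orthonormal eigenvectors of $H$, the components of a tensor $Y$ in the eigenbasis are
\[
Y[ijkl]=\sum_{a,b,c,d}Y_{abcd}\,\overline{u_i(a)}\,u_j(b)\,\overline{u_k(c)}\,u_l(d).
\]
By \eqref{F}, $|\kappa^\circ[ijkl]|\le L+2$.

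Set $\gamma=\varepsilon/2$ and $\eta=n^{-1+\gamma}$. In this section $x\lesssim y$ means $x\le n^{C\delta}y$ for large $n$, with a numerical constant $C$ that does not depend on $\delta$.

\begin{proposition}\label{p1}
Let $E\in\cI$ and $\Lambda=\{i:|\lambda_i-E|\le\eta\}$. For every sufficiently small fixed $\delta>0$, with probability at least $1-n^{-\delta/5}$,
\[
\sum_{i,j,k,l\in\Lambda}|\kappa^\circ[ijkl]|^2\lesssim1 .
\]
\end{proposition}

For comparison, the same sum for $\kappa^G$ is of order $|\Lambda|^2$. We split $\kappa$ into a few large modes and a remainder, and treat them separately.

\subsection*{Large modes}

For a tensor $Y$ and $j=2,3,4$, let $Y_j$ be the $n^2\times n^2$ matrix whose row index consists of the first and $j$th indices of $Y$. Then
\[
\|\kappa_2\|\le L,\qquad\kappa_3=n\cC,\qquad\kappa_4=n\cD .
\]
Hence $\|\kappa\|_2\le Ln$, and the eigenvalues of either map satisfy $\sum s^2\le L^2$.

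Choose orthogonal eigenbases of $\cD$ and $\cC$, normalized by $\langle A^\dg A\rangle=1$. We include the identity in the basis for $\cD$, and also in that for $\cC=\cD$ when $H$ is real. Call a basis element a \emph{large mode} if $|s|>n^{-\delta}$. There are at most $2L^2n^{2\delta}$ large modes, and by \eqref{flat} each satisfies $\|A\|\le Ln^\delta$. Define the remainder $K$ by
\begin{equation}\label{split}
\kappa_{abcd}=\sum_{\text{large modes of }\cD}sA_{ad}\overline{A_{bc}}
+\sum_{\text{large modes of }\cC}sA_{ac}\overline{A_{bd}}+K_{abcd}.
\end{equation}

Consider a large mode other than the identity modes just specified. By \eqref{dir} and the hypotheses, $s\le1-\frac12n^{-1+\varepsilon}$. Take $z,z'\in\{E\pm i\eta\}$. Then $|\xi_1|\le Cn^{1-\varepsilon}$. For $z'=\bar z$ this follows from $|m|\le1$. For $z'=z$ it holds because $m^2$ stays away from the real axis when $E\in\cI$.

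Pair Lemma \ref{l2} with $A$ and divide by $s$. This gives $|\langle A^\dg GAG'^\sharp\rangle-\xi_1|\lesssim1/(n\eta^2)$. Let $v_j$ be the eigenvectors of $H^\sharp$, namely $u_j$ or $\bar u_j$. With $G=G(E+i\eta)$ we get, w.o.p.,
\[
\sum_{i,j\in\Lambda}|u_i^\dg Av_j|^2\le4n\eta^2\big\langle A^\dg(\im G)A(\im G)^\sharp\big\rangle\lesssim n^{2-\varepsilon}\eta^2+1=2 .
\]
The sum over $\Lambda^4$ for the corresponding term of \eqref{split} is at most the square of the left side.

The identity modes cancel $\kappa^G$. The cancellation is exact in the complex case. In the real case it leaves components of size at most $2/n$, which contribute $O(|\Lambda|^4/n^2)=O(1)$ by \eqref{count}. It remains to bound the sum for $K$.

\subsection*{The remainder}

We record three properties of $K$. First, $\|K\|_2\le3Ln$ and $\|K_2\|\lesssim1$. For the latter, note that in this arrangement each term of \eqref{split} is a tensor product of two matrices, possibly composed with the swap.

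Second, $K_{abcd}=K_{cdab}=\overline{K_{badc}}$. Indeed $\kappa$ has these symmetries. So do both sums in \eqref{split}, because the eigenspaces of $\cD$ are stable under $A\mapsto A^\dg$ and those of $\cC$ under $A\mapsto A^T$.

Third, put $\cK=K_4$ if $\cL=\cD$ and $\cK=K_3$ if $\cL=\cC$. This operator is self-adjoint. If $\Pi$ is the projection on the large modes of $\cL$, then
\begin{equation}\label{KL}
\cK=n(1-\Pi)\cL-\cN,\qquad\cN[B]=\sum sAB^T\bar A,
\end{equation}
where the sum runs over the large modes of the other map. Both $\Pi$ and $\cN$ have norm $\lesssim1$, whether matrices are measured by $\|\cdot\|$ or by $\|\cdot\|_2$. In particular, on Hilbert--Schmidt space,
\begin{equation}\label{Kop}
\|\cK\|\le2n^{1-\delta}.
\end{equation}

Let $\mathcal Z$ consist of the points $E+i2^k\eta$ with $k\ge0$ and $2^k\eta\le1$. Define
\[
W_t=1+\sum_{z\in\mathcal Z}\im G_t(z),\qquad
Q_t=\big(K,\,(W_t\otimes W_t^T\otimes W_t\otimes W_t^T)K\big),
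\]
where $(\cdot,\cdot)$ is the Hilbert--Schmidt product. Then
\begin{equation}\label{ends}
Q_0\le Cn^2\log^4n,\qquad\sum_{i,j,k,l\in\Lambda}|K[ijkl]|^2\le16\eta^4Q_1 .
\end{equation}

The weight $W_t$ is chosen so that, for $z\in\mathcal Z\cup\bar{\mathcal Z}$ and $|G|=(GG^\dg)^{1/2}$,
\begin{equation}\label{dom}
|G_t(z)|^2\le CW_t/\ell_t,\qquad|G_t(z)|\le CW_t .
\end{equation}
The first bound follows from $|G_t|^2=|\im G_t|/\eta_t$. For the second, take $z\in\mathcal Z$ and a real $x$, and let $d=|x-z_t|$. If $d\ge1$, the constant term of $W_t$ suffices. Otherwise choose $z'\in\mathcal Z$ with $\im z'\ge\im z$ and $\eta_t'$ comparable to $d$. Since $m$ is Lipschitz in the bulk, $|z_t-z_t'|\le C\im z'\le Cd$. Hence $\im(x-z_t')^{-1}\ge c/d$.

Stop the flow when the first bound of Lemma \ref{l1}, or the bound of Lemma \ref{l2} for a large mode, fails for some $z,z'\in\mathcal Z\cup\bar{\mathcal Z}$. W.o.p.\ this does not happen. Before stopping we have $\|W_t\|\lesssim1/\ell_t$ and $\Tr W_t\lesssim n$, and so $\|W_t\|_2^2\lesssim n/\ell_t$. We claim that the drift of $Q_t$ is then at most
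\begin{equation}\label{drift}
C\log^2n\,\min\Big\{\frac{n^{-\delta}}{\ell_t^2},\frac{\sqrt{Q_t}}n\Big\}Q_t
+n^{C_1\delta}\Big(\frac{Q_t}{n\ell_t^2}+\frac1{\ell_t^5}\Big),
\end{equation}
with a numerical constant $C_1$. We drop the subscript $t$.

The drift has two kinds of terms. In the first kind, one factor $W$ is replaced by $GRG$. By Cauchy--Schwarz and \eqref{dom}, each of these $O(\log n)$ terms is at most $C\|R\|Q/\ell\lesssim Q/(n\ell^2)$.

The second kind comes from the covariation of two of the four factors. By the symmetries of $K$, it is enough to treat the pairs $(1,j)$ with $j=2,3,4$. Take $\cL=\cC$ for $j=3$ and $\cL=\cD$ otherwise, and define operators on matrices by
\[
\cG[B]=GBG'^\sharp,\qquad\cW[B]=WBW^\sharp .
\]
Let $Z$ be the transpose of the tensor product of the other two weights, and put $Y=K_jZ^{1/2}$. Then $Q=(Y,\cW Y)$. By \eqref{flow}, the covariation is a sum over $z,z'\in\mathcal Z\cup\bar{\mathcal Z}$ of the terms
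\[
(Y,\cG\cL\cG Y),
\]
with bounded coefficients. There are $O(\log^2n)$ such terms. Following \eqref{KL}, we substitute $\cL=\cK/n+\cN/n+\Pi\cL$.

The operator $\cG$ is normal and commutes with $\cW$. By \eqref{dom}, $|\cG|^2\le C\cW/\ell^2$ and $|\cG|\le C\cW$. Hence any operator $\mathcal M$ satisfies
\[
|(Y,\cG\mathcal M\cG Y)|\le CQ\min\big\{\|\mathcal M\|/\ell^2,\ \|\cW^{1/2}\mathcal M\cW^{1/2}\|\big\}.
\]
For $\mathcal M=\cN/n$ this is $\lesssim Q/(n\ell^2)$. For $\mathcal M=\cK/n$ we use \eqref{Kop} and the identity $\|\cW^{1/2}\cK\cW^{1/2}\|_2^2=Q$, which restates the definition of $Q$. This yields the first term of \eqref{drift}.

Finally, each large mode $A$ in $\Pi\cL$ contributes at most
\[
\frac1n\|Y^\dg\cG[A]\|_2\,\|Y^\dg\cG^\dg[A]\|_2 .
\]
Since $\cG^\dg$ is obtained from $\cG$ by conjugating $z$ and $z'$, it suffices to show that
\begin{equation}\label{loop}
\|Z^{1/2}K_j^\dg\cG[A]\|_2^2\lesssim n/\ell^5 .
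\end{equation}
For $j=2$ this follows from $\|Z\|\lesssim\ell^{-2}$, $\|K_2\|\lesssim1$ and $\|\cG[A]\|_2^2\lesssim n/\ell^3$. For $j=3,4$ we use $(1-\Pi)A=0$ to write
\[
K_j^\dg\cG[A]=n(1-\Pi)\big(\cL[GAG'^\sharp]-s\xi A\big)-\cN[GAG'^\sharp].
\]
By Lemma \ref{l2}, this matrix has operator norm $\lesssim\ell^{-2}$. H\"older's inequality gives $\|Z^{1/2}B\|_2\le\|W\|_2\|B\|$ for every matrix $B$. This proves \eqref{loop}, and with it \eqref{drift}.

Now put $\bar Q_t=n^{2+\delta}+n^{(C_1+1)\delta}\ell_t^{-4}$, and stop also when $Q_t$ reaches $\bar Q_t$. Since $\bar Q_t$ increases, \eqref{drift} bounds the drift of the stopped ratio $Q_t/\bar Q_t$ by
\[
C\log^2n\,\min\{n^{-\delta}\ell_t^{-2},n^{\delta/2}\}+\frac{n^{C_2\delta}}{n\ell_t^2}+\frac{n^{-\delta}}{\ell_t},
\]
with $C_2$ numerical. The integral of this expression over $[0,1]$ is at most
\[
C\big(n^{-\delta/4}\log^2n+n^{C_2\delta-\gamma}+n^{-\delta}\log n\big).
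\]
Also $Q_0/\bar Q_0\le Cn^{-\delta}\log^4n$. By optional stopping, for small $\delta$ the ratio reaches one with probability $o(n^{-\delta/5})$. Otherwise \eqref{ends} bounds the sum for $K$ by $16\eta^4\bar Q_1\lesssim1$, because $\eta\le n^{-1/2}$. This proves Proposition \ref{p1}. \qed

\section{Correlation functions}\label{corr}

We prove Theorem \ref{t2}. Fix $f_1,\dots,f_r\in C_c^\infty(\mathbb R)$ and put
\[
\Phi_E(H)=\prod_{p=1}^r\Tr\varphi_p(H),\qquad\varphi_p(x)=f_p\big(n\rho(E)(x-E)\big).
\]
The expectations of these products determine the correlation functions, and those determine the sine processes. So it suffices to find the limit of $\E\Phi_E(H)$, averaged over $E\in I_n$.

Let $H^\theta=\sqrt{1-\theta}\,H+\sqrt\theta\,H^G$, with $H^G$ independent of $H$ and $0\le\theta\le1/2$. The left sides of \eqref{hyp}--\eqref{gapC} are affine in $\theta$. So $H^\theta$ satisfies the same hypotheses as $H$, with $L$ replaced by $\max(L,2)$.

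Choose $\delta$ so small that the bound in Proposition \ref{p1} is at most $n^{\gamma/20}$. Then choose $\omega>0$ much smaller than $\delta/r$. We use \eqref{local} and \eqref{count} with $\omega$ in place of $\delta$. All quantities below are deterministically bounded by a power of $n$, so we may ignore the events on which these two estimates fail.

\subsection*{Adding a Gaussian component}

Let $\kappa^\circ$, $\lambda_i$ and $u_i$ now refer to $H^\theta$. Gaussian interpolation gives
\begin{equation}\label{interp}
\frac d{d\theta}\E\Phi_E(H^\theta)=-\frac1{2n(1-\theta)}\,\E\sum_{a,b,c,d}\kappa^\circ_{abcd}\,\partial_{ab}\partial_{cd}\Phi_E(H^\theta).
\end{equation}
Each undifferentiated trace is $O(n^{2\omega})$. By first- and second-order perturbation theory, the differentiated factors, together with the prefactor $1/n$, have the forms
\[
T_1=\frac1n\sum_{i,j}\varphi_p'(\lambda_i)\varphi_q'(\lambda_j)\,\kappa^\circ[iijj],\qquad
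T_2=\frac1n\sum_{i,j}\varphi_p'[\lambda_i,\lambda_j]\,\kappa^\circ[ijji].
\]
Here $\varphi'[x,y]$ is the divided difference of $\varphi'$. With $w(x)=(|x-E|+1/n)^{-1}$ we have
\begin{equation}\label{w}
|\varphi_p'(x)|\le Cw(x),\qquad|\varphi_p'[x,y]|\le Cw(x)w(y).
\end{equation}
Together with \eqref{count}, this gives the crude bound $|T_1|+|T_2|\le n^{1+C\omega}$. We need to improve it by a fixed power of $n$.

Put $h=n^{\gamma/4}$, call $i$ \emph{near} if $|\lambda_i-E|\le h/n$, and let
\[
\Sigma_E=\sum_{i,j\text{ near}}\big(|\kappa^\circ[iijj]|+|\kappa^\circ[ijji]|\big).
\]
Then $T_1$, and the part of $T_2$ with both indices near, are $O(n\Sigma_E)$. The rest of $T_2$ is
\[
\frac2n\sum_i\varphi_p'(\lambda_i)\sum_{j\text{ not near}}\frac{\kappa^\circ[ijji]}{\lambda_i-\lambda_j}.
\]
Only $O(n^{2\omega})$ indices $i$ contribute, and they satisfy $|\lambda_i-E|\le C/n$. In the inner sum, replace $\lambda_i$ by $z=E+i\sqrt h/n$. By \eqref{count} this costs $O(n/\sqrt h)$. Restoring the near indices $j$ costs $O(n\Sigma_E)$. The complete sum is
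\[
\sum_j\frac{\kappa^\circ[ijji]}{z-\lambda_j}=-n\,u_i^\dg\big(\cD[G(z)]-\cD^G[G(z)]\big)u_i ,
\]
where $\cD^G[G]$ equals $\langle G\rangle$ for the GUE and $(n\langle G\rangle+G^T)/(n+1)$ for the GOE. By \eqref{local} it is $O(n^{1+\omega}/\sqrt h)$. Thus
\begin{equation}\label{T}
|T_1|+|T_2|\le n^{1+C\omega}\big(\Sigma_E+n^{-\gamma/8}\big).
\end{equation}

Average $E$ over a subinterval of $I_n$ of length $\eta=n^{-1+\gamma}$, and apply Proposition \ref{p1} at its centre. All near indices belong to $\Lambda$. By \eqref{count}, only $O(n^\gamma h)$ pairs $(i,j)$ are ever near together, and each pair is so for a fraction at most $2hn^{-\gamma}$ of the energies. On the event of the proposition, Cauchy--Schwarz bounds the average of $\Sigma_E$ by
\[
Chn^{-\gamma}(n^\gamma h)^{1/2}n^{\gamma/40}=Cn^{-\gamma/10}.
\]
Off that event we use the crude bound. We also use it on the fraction $O(n^{-\gamma})$ of $I_n$ that is left over after subdivision. The average of \eqref{interp} over $I_n$ is therefore at most
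\[
n^{1+Cr\omega}\big(n^{-\gamma/10}+n^{-\delta/5}\big)
\]
in absolute value. Integrating up to $\theta_*=n^{-1+3\omega}$, we obtain for small $\omega$
\begin{equation}\label{compare}
\frac1{|I_n|}\int_{I_n}\big(\E\Phi_E(H)-\E\Phi_E(H^{\theta_*})\big)\,dE\longrightarrow0 .
\end{equation}

\subsection*{The limit}

We use the following form of the theorem of Landon, Sosoe and Yau \cite[Theorem 2.2]{LSY}, which holds for both the GOE and the GUE.

\begin{quote}
Let $\omega>0$ be small. Let $V$ be deterministic and Hermitian (real in the GOE case), with $\|V\|\le n$. Suppose that $m_V(\zeta)=\langle(V-\zeta)^{-1}\rangle$ satisfies $c\le\im m_V(\zeta)\le C$ for $|\re\zeta-E|\le n^{-1/4}$ and $n^{-1+2\omega}\le\im\zeta\le10$. Let $\rho_*$ be the density of the free convolution of the spectral measure of $V$ with the semicircle law of variance $\theta_*=n^{-1+3\omega}$. Then the correlation functions of $V+\sqrt{\theta_*}H^G$, centred at $E$ and rescaled by $n\rho_*(E)$, converge vaguely to those of the corresponding sine process.
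\end{quote}

The factor $n/(n+1)$ in our GOE normalization changes $\theta_*$ only by a factor $1+o(1)$, which the cited theorem allows.

Condition on $H$ and take $V=\sqrt{1-\theta_*}\,H$. The assumptions hold w.o.p.\ by \eqref{mart} and \eqref{local}. The range $1\le\im\zeta\le10$ follows by comparison with $\im\zeta=1$.

It remains to identify $\rho_*(E)$. By subordination \cite{Biane}, $\pi\rho_*(E)=\im m_V(\zeta)$, where
\[
\zeta=E+\theta_*m_V(\zeta),\qquad\theta_*\langle|V-\zeta|^{-2}\rangle\le1 .
\]
The inequality gives $|\zeta-E|\le\sqrt{\theta_*}$. Combined with the lower bound on $\im m_V$, it also gives $\im\zeta\ge c\theta_*$. So \eqref{local} applies, and $\rho_*(E)=\rho(E)+o(1)$.

This argument works along any sequence of energies in $\cI$. Hence $\E\Phi_E(H^{\theta_*})$ converges to its sine-process value, uniformly on $\cI$. Together with \eqref{compare}, this proves Theorem \ref{t2}. \qed

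\section{Statistics of Schmidt eigenvalues}\label{schmidt}

Let $e_\mu$ be an orthonormal basis of the real space fixed by $\Theta$. It is also a complex orthonormal basis, and $S=\sum_\mu e_\mu e_\mu^T$. The random state is the direction of $X=N^{-1/2}\sum_\mu g_\mu e_\mu$, and
\[
\E X_{ia}\overline{X_{jb}}=\delta_{ij}\delta_{ab}/N,\qquad\E X_{ia}X_{jb}=S_{ia,jb}/N .
\]
Put $n=2N$ and
\[
H=\begin{pmatrix}0&X\\X^\dg&0\end{pmatrix}.
\]
This matrix satisfies \eqref{hyp} with $L=4$. Both $\cD$ and $\cC$ preserve the block diagonal and the block off-diagonal matrices, and they act as follows.
\begin{enumerate}
\item On block diagonal matrices, $\cD$ sends $(B_1,B_2)$ to $(\Tr B_2,\Tr B_1)/N$. Its eigenvalues there are $1$ (for the identity only), $-1$ and $0$.
\item On off-diagonal blocks, $\cD$ consists of $B\mapsto\E XBX$ and its adjoint. Its norm there is $s(SP)$.
\item On diagonal blocks, $\cC$ consists of $B\mapsto\E XBX^T$ and its adjoint. Its norm there is $s(S)$.
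\item On off-diagonal blocks, $\cC$ is $B\mapsto B^T/N$. Its norm there is $1/N\le s(S)$.
\end{enumerate}
By \eqref{dir}, the left sides of \eqref{gapD} and \eqref{gapC} are at least $2\Delta(\Theta)\|A\|_2^2$.

\begin{proof}[Proof of Theorem \ref{t1}(a)]
By the computation above, Theorem \ref{t2} applies to $H$ with $\varepsilon/2$ in place of $\varepsilon$. We must still impose the fixed trace. By subdividing $J_N$, we may assume that its length is at most $2N^{-1+\varepsilon}$.

The nonnegative eigenvalues of $H$ are $\lambda_i=\tau\sqrt{Np_i}$, where $\tau^2=N^{-2}\sum_\mu g_\mu^2$. Thus $\tau=1+O(1/N)$ in probability. Given $X$, the law of $E=\tau\sqrt x$ is therefore, with probability tending to one, within $o(1)$ in total variation of the uniform law on $\sqrt{J_N}$. For rescaled points in a bounded set,
\[
N\varrho(x)(Np_i-x)=(1+o(1))\,n\rho(E)(\lambda_i-E).
\]
So the two point processes have the same limit.
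\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(b)]
Let $N'=\lfloor N^{1-\varepsilon}\rfloor$. Take $S$ diagonal, with $S_{ia,ia}=-1$ if $i=a\le N'$ and $S_{ia,ia}=1$ otherwise. Then $s(SP)=1/N$. Moreover $Ns(S)$ is the norm of the $N\times N$ matrix of these signs. For large $N$ this norm is the positive root of $y=N-2N'/(y+2)$. Hence $\Delta\sim2N'/N^2$.

Let $H^{\mathbb R}$ be the matrix associated with $S=1$. It is real, and it satisfies \eqref{gapD} by items 1 and 2. So Theorem \ref{t2} gives $\mathrm{Sine}_1$ for it.

Interpolate by $\sqrt{1-\theta}\,H+\sqrt\theta\,H^{\mathbb R}$ for $0\le\theta\le1$, with independent summands. This preserves \eqref{hyp}. The two covariance tensors differ in $O(N')$ entries, each by $O(1)$. Use the second claim of Lemma \ref{l1}, with $\delta=\omega$, on dyadic scales. It shows that w.o.p.\ the diagonal entries of $w$, evaluated at the interpolating matrix, are at most $n^{4\omega}$. By \eqref{w} and Cauchy--Schwarz, $|\partial_{ab}\partial_{cd}\Phi_E|\le n^{Cr\omega}$. Gaussian interpolation now gives
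\[
|\E\Phi_E(H)-\E\Phi_E(H^{\mathbb R})|\le Cn^{Cr\omega}N'/n+o(1),
\]
which tends to zero for small $\omega$. The fixed trace is imposed as in part (a).
\end{proof}

We finally describe the case $\Delta=0$. Equality in Cauchy--Schwarz gives $S=A\otimes B$ or $S=(A\otimes B)P$, and we may take $A$ and $B$ unitary.

In the first case, $S^T=S$ forces $A$ and $B$ to be both symmetric or both antisymmetric. A local change of basis turns both into the identity, or both into the standard symplectic form. Then $X$ is real or quaternion real. We obtain the fixed-trace ensemble with $\beta=1$, or the one with $\beta=4$ and doubled eigenvalues \cite{Vivo,YMG}.

In the second case $\Theta X=AX^\dg B^T$. The condition $\Theta^2=1$ makes $B^T$ a multiple of $A$, and after a change of phase $B^T=A$. Then $A^\dg X$ is a GUE matrix. Its squared singular values are the union of two independent $\beta=2$ Laguerre spectra \cite{EL}.

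\section{Conclusions}\label{concl}

A time-reversal symmetry does not by itself place the entanglement spectrum in the orthogonal class. For equal subsystems and $\Delta(\Theta)\ge N^{-1+\varepsilon}$, the averaged bulk statistics are always unitary. The ensemble of \cite{Vivo} is one of three exceptional cases with $\Delta=0$. Behind this lies Theorem \ref{t2}: under \eqref{hyp}, only an approximate symmetry can prevent energy-averaged GUE statistics at nonzero bulk energies.

We have not classified the range $0<\Delta<N^{-1+\varepsilon}$. Theorem \ref{t1}(b) shows only that the exponent cannot be improved, and we expect crossovers of Pandey--Mehta type when $N\Delta$ is of order one. Unequal subsystems, statistics at a fixed energy and the spectral edges also remain open.

\end{document}
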